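\documentclass[smallextended,envcountsect]{svjour3}

\usepackage{enumerate}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}
\newcommand{\cR}{\mathbb{R}}
\newcommand{\cC}{\mathbb{C}}
\newcommand{\cL}{\mathscr{L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{alg}{Algorithm}[section]

\begin{document}

\title{Lipschitz Error Bounds for Cardinality-Constrained Optimization Problems without Constraint Qualifications and Application}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lipschitz Error Bounds without Constraint Qualifications}
\institute{}
\maketitle

\begin{abstract}
We study what an approximate stationarity test says about a point when no constraint qualification holds. For cardinality-constrained problems with semialgebraic data, we prove that a computable complementarity residual bounds, linearly, the distance from the objective value to a finite set. After a random linear perturbation of the objective alone, it also bounds, linearly, the distance from the point itself to a finite set. Both bounds are global, cover infeasible points and arbitrary multipliers, and have constants independent of the coefficients of the problem. Lagrange multipliers need not exist at the solutions. For polynomial data we obtain an explicit bound on the number of candidate points. In contrast, the existing approximate and positive approximate Mordukhovich conditions can accept a continuum of points for every objective. As an application, we obtain an a posteriori error estimate and finite support identification for the safeguarded augmented Lagrangian method. The error bounds also hold for ordinary nonlinear programs.
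\end{abstract}

\section{Introduction}

\emph{Cardinality-constrained optimization problems} (CCOP) limit the number of nonzero variables, as is required in portfolio selection, compressed sensing and regression. Burdakov et al.\ \cite{BKS} rewrote CCOP as a continuous problem with orthogonality constraints, and Kanzow et al.\ \cite{KRS1} showed that the safeguarded augmented Lagrangian method can be applied directly to this relaxation. Since the usual constraint qualifications (CQ) are often violated, the method is analyzed through sequential optimality conditions, which hold at every local minimizer.

Several such conditions have been tailored to CCOP \cite{KruRS,KRS2,PXX}. Pang, Xue and Xu \cite{PXX} observed that the CC-AM-stationarity of \cite{KRS2} may accept a continuum of points far from any solution. To reduce the number of candidates, they introduced the stronger CC-PAM-stationarity and proved that the method attains it when the constraints are semialgebraic. They also found it unsuitable as a stopping criterion, and returned for that purpose to CC-M-stationarity under a CQ. Later work has strengthened the stationarity of limit points \cite{MRSS,BM} or weakened the CQ \cite{KK}.

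Estimates of the error at a finite iterate usually require more. The classical Lipschitz error bounds for Karush--Kuhn--Tucker (KKT) systems hold near a solution with a noncritical multiplier \cite{HG,IS}. For semialgebraic problems, Drusvyatskiy et al.\ \cite{DIL} proved that a generic linear perturbation leaves finitely many critical points, each strongly regular. That statement concerns the normal cone at feasible points. Their results on multipliers, like those of \cite{BHP}, perturb the constraints as well, which restores a CQ. For central paths of polynomial problems, Basu and Mohammad-Nezhad \cite{BMN} give H\"older rates.

Suppose that the constraints stay as they are, however degenerate. How many candidate points are there, and how close to one of them is a point that passes a stationarity test? We answer both questions for the residual
\begin{equation}\label{res}
R(x,\nu)=\|x\circ\nabla_xL(x,\nu)\|_1+\|\nu\circ c(x)\|_1 ,
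\end{equation}
where $c$ collects the inequality and equality constraint functions and $L=f+\nu^Tc$. Our contributions are the following.

\begin{enumerate}[$\bullet$]
\item We prove two error bounds for semialgebraic data (Theorems \ref{thm:value} and \ref{thm:point}). There is a set $V$ of at most $K$ numbers such that
\[\dist(f(x),V)\le K\,R(x,\nu)\qquad\text{for all }x,\nu .\]
Now add $v^Tx$ to the objective, where the $v_j$ are independent with densities at most $\beta$, and let $R_v$ be the new residual. With probability at least $1-\delta$, there is a set $S_v$ of at most $K$ points such that
\[\dist(x,S_v)\le \frac{K'\beta}{\delta}\,R_v(x,\nu)\qquad\text{for all }x,\nu .\]
The constants $K,K'$ depend only on the dimensions and on the number and degrees of the polynomials describing the data. No CQ, convexity, compactness or second-order condition is assumed.

\item We count the candidates. For $q$ constraints, polynomial data of degree at most $d$ and cardinality bound $\kappa$, the candidate points that we call sparse CC-CAM-stationary have at most $\binom n\kappa\binom{\kappa+q}{\kappa}d^\kappa$ objective values. For generic $v$ this also bounds the number of points (Theorem \ref{thm:poly}). CC-PAM-stationarity admits no finite bound (Example \ref{ex:pam}).

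\item We apply these results to the safeguarded augmented Lagrangian method. Along a subsequence with a feasible limit, the residual tends to zero and bounds the error in the objective value. For generic $v$ it also bounds the error in $x$, and it identifies the support and the active constraints after finitely many iterations (Theorem \ref{thm:alm}).
\end{enumerate}

The optimality condition behind \eqref{res} is not new. It is the complementary approximate KKT (CAKKT) condition of Andreani et al.\ \cite{AMS}, applied to the tightened problem. Our first bound is a constrained relative of the quantitative Sard theorem of Yomdin \cite{Yomdin} and of the theorem on asymptotic critical values in \cite{KOS}. In complex geometry, its qualitative counterpart is the Lagrangian property of limits of logarithmic covectors \cite{KaKa}. The proof of the second bound varies one cost coefficient at a time, as in the isolation lemmas of discrete optimization \cite{MVV,BV}. To our knowledge, neither bound was known for approximate KKT points without a CQ.

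Sect.\ 2 collects the tools, and Sect.\ 3 discusses the optimality condition. The error bounds are proved in Sect.\ 4 and the polynomial case is treated in Sect.\ 5. Sect.\ 6 contains the application, and Sect.\ 7 concludes.

Notation: $I_g(x)=\{i:g_i(x)=0\}$, $I_0(x)=\{j:x_j=0\}$ and $I_\pm(x)=\{j:x_j\ne0\}$. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero entries, $x_+$ for the positive part, $\circ$ for the componentwise product and $e$ for the vector of ones. Distances to sets are taken in $\|\cdot\|_\infty$, and measure means Lebesgue measure.

\section{Preliminaries}

Let $f:\cR^n\to\cR$, $g:\cR^n\to\cR^m$ and $h:\cR^n\to\cR^p$ be continuously differentiable, and let $1\le\kappa<n$ be an integer. The problem CCOP is
\begin{equation}\label{ccop}
\min~f(x)\quad s.t.\quad g(x)\le0,\quad h(x)=0,\quad \|x\|_0\le\kappa ,
\end{equation}
and its relaxation, in the form used in \cite{KRS1,PXX}, is
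\begin{equation}\label{relax}
\min~f(x)\quad s.t.\quad g(x)\le0,\ \ h(x)=0,\ \ x\circ y=0,\ \ e^Ty\ge n-\kappa,\ \ y\le e .
\end{equation}
Put $c=(g,h)$, $\nu=(\lambda,\mu)$, $q=m+p$ and $N=n+q$. For $v\in\cR^n$, CCOP$(v)$ denotes \eqref{ccop} with the objective $f_v(x)=f(x)+v^Tx$. Its Lagrangian is $L_v$ and its residual \eqref{res} is $R_v$.

\begin{definition}\cite{BKS,KRS2,PXX}
A feasible point $x^*$ of CCOP is CC-AM-stationary if there are $x^k\to x^*$, $\nu^k=(\lambda^k,\mu^k)\in\cR^m_+\times\cR^p$ and $\gamma^k\in\cR^n$ with
\[\nabla_xL(x^k,\nu^k)+\gamma^k\to0,\qquad \lambda_i^k=0~~(i\notin I_g(x^*)),\qquad \gamma_j^k=0~~(j\in I_\pm(x^*)).\]
It is CC-M-stationary if constant sequences can be used. It is CC-PAM-stationary if, with $\pi_k=\|(1,\nu^k,\gamma^k)\|_\infty$, the sequences can be chosen so that $\nu_i^kc_i(x^k)>0$ whenever $\lim_k|\nu_i^k|/\pi_k>0$, and $\gamma_j^kx_j^k>0$ whenever $\lim_k|\gamma_j^k|/\pi_k>0$.
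\end{definition}

A set is semialgebraic if it is a Boolean combination of finitely many polynomial sign conditions, and a map is semialgebraic if its graph is. Apart from finitely many points, the domain of a semialgebraic function of one variable splits into finitely many open intervals on which the function is real analytic and either constant or strictly monotone \cite{BCR}.

\begin{assumption}\label{ass}
The functions $f$, $g$ and $h$ are semialgebraic.
\end{assumption}

Then $(f,c,\nabla f,\nabla c)$ is semialgebraic. Fix $\omega\ge2$ such that its graph is described by at most $\omega$ polynomials of degree at most $\omega$. For polynomial data of degree at most $d$ we take $\omega=\max\{d,(n+1)(q+1)\}$.

We call a constant \emph{admissible} if it depends only on $N$ and $\omega$ and is at most $\omega^{N^{O(1)}}$, where $O(1)$ is an absolute constant. A set in $N^{O(1)}$ variables is \emph{controlled} if it is described by polynomials whose number and degrees are bounded by admissible constants. A map is controlled if its graph is. The coefficients of the polynomials are arbitrary. Thus a real parameter that enters only as a coefficient, such as $v$ or a tolerance, never affects an admissible constant.

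We apply the following lemma only an absolutely bounded number of times in succession.

\begin{lemma}\label{lem:qe}
The following statements hold.
\begin{enumerate}[$(a)$]
\item A set defined from controlled sets by a first-order formula of length $N^{O(1)}$, with an absolutely bounded number of quantifier blocks, is controlled.
\item A controlled set with empty interior lies in the zero set of a nonzero polynomial of admissible degree. In particular, the size of a finite controlled subset of $\cR$ is bounded by an admissible constant.
\item Let $\Gamma\subseteq\cR\times\cR^l$ be controlled, with closed fibres $\Gamma_t$. Then there is a controlled map $t\mapsto\xi(t)\in\Gamma_t$ on $\{t:\Gamma_t\ne\emptyset\}$.
\end{enumerate}
\end{lemma}
{\it Proof}~ Part $(a)$ is effective quantifier elimination \cite[Theorem 14.16]{BPR}. For $(b)$, take the product of the nonzero polynomials in the description. Where it does not vanish, all signs are locally constant. For $(c)$, take the lexicographically least among the points of least norm in $\Gamma_t$. This point exists by compactness and is defined with one universal block of quantifiers. \qed

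\medskip
The next lemma is the analytic ingredient of our proofs. Estimates of this kind also underlie the theory of Lipschitz stratifications \cite{Par}. We include a short proof with an explicit constant.

\begin{lemma}\label{lem:log}
Let $J\subseteq\cR$, and let $\varphi:J\to\cR$ be semialgebraic with $Q(t,\varphi(t))=0$ on $J$, where $Q$ is a nonzero polynomial of degree at most $D$. For every $T>0$, outside a subset of $J$ of measure at most $500D^3/T$, the function $\varphi$ is differentiable and
\[|\varphi'(t)|\le T|\varphi(t)| .\]
\end{lemma}
{\it Proof}~ It suffices to consider the open intervals on which $\varphi$ is analytic and nonconstant. On such an interval, $P(t,\varphi(t))\equiv0$ for some irreducible factor $P\in\cC[t,w]$ of $Q$. Let $\ell=\deg P$. The polynomial $P$ involves $w$. Moreover $P(\cdot,w_0)\not\equiv0$ for every $w_0\in\cC$, since otherwise $P$ would be a constant multiple of $w-w_0$ and $\varphi$ would be constant. Hence
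\[P(t,0)\cdot\mathrm{Res}_w(P,\partial_wP)(t)\]
is a nonzero polynomial of degree at most $\ell^2$. Let $E_P\subset\cC$ be its zero set. It contains the zeros of the leading coefficient and of the discriminant of $P$ with respect to $w$.

Take $t$ in the interval and $0<r<\dist(t,E_P)$. Near the closed complex disc of radius $r$ about $t$, the roots $w$ of $P$ are holomorphic functions without zeros. One of them extends $\varphi$, and we write it as $\exp u$ with $u$ holomorphic. It takes each value at most $\ell$ times, because $P(\cdot,w_0)\not\equiv0$.

By Bloch's theorem \cite[Theorem XII.1.4]{Conway}, the image of $u$ contains an open disc of radius $r|u'(t)|/72$. If this radius exceeded $\pi\ell$, the disc would contain $\ell+1$ points congruent modulo $2\pi\mathrm i$, and $\exp u$ would take one value $\ell+1$ times. Therefore
\[r|\varphi'(t)|\le72\pi\ell\,|\varphi(t)| .\]
So $|\varphi'(t)|>T|\varphi(t)|$ is possible only within distance $72\pi\ell/T$ of $E_P$. These real $t$ form a set of measure at most $144\pi\ell^3/T$. Summing over the distinct factors of $Q$ gives the result. \qed

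\section{A Complementary Sequential Optimality Condition}

The residual \eqref{res} needs neither the auxiliary variable $y$ nor a guess of the support. It is also unchanged when a variable is rescaled, or when a constraint and its multiplier are rescaled reciprocally.

\begin{definition}[CC-CAM-stationary]\label{def:cam}
A feasible point $x^*$ of CCOP is CC-complementary approximate Mordukhovich stationary if there are $x^k\to x^*$ and $\nu^k\in\cR^m_+\times\cR^p$ with $R(x^k,\nu^k)\to0$. It is \emph{sparse} CC-CAM-stationary if the sequence can be chosen with $\|x^k\|_0\le\kappa$.
\end{definition}

Set $\gamma_j^k=-\partial_{x_j}L(x^k,\nu^k)$ for $j\in I_0(x^*)$ and $\gamma^k_j=0$ otherwise. Then Definition \ref{def:cam} becomes the CAKKT condition \cite{AMS} for the tightened problem, in which $\|x\|_0\le\kappa$ is replaced by $x_j=0$, $j\in I_0(x^*)$. A version for composite problems appears in \cite{KK}. The following facts are proved as in \cite{AMS}.

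\begin{proposition}\label{prop:nec}
Local minimizers and CC-M-stationary points of CCOP are sparse CC-CAM-stationary. Every CC-CAM-stationary point is CC-AM-stationary.
\end{proposition}
{\it Proof}~ For a CC-M-stationary point, use constant sequences. For the last assertion, define $\gamma^k$ as above. The multipliers of inactive inequalities tend to zero, so they may be replaced by zero.

Let $x^*$ be a local minimizer. In the subspace $\{x:x_j=0,\ j\in I_0(x^*)\}$, take a closed ball about $x^*$ on whose feasible part $x^*$ is optimal. Let $x^k$ minimize
\[f(x)+\tfrac12\|x-x^*\|^2+\tfrac k2\left(\|g(x)_+\|^2+\|h(x)\|^2\right)\]
over this ball. The minimum is at most $f(x^*)$. Hence every accumulation point of $\{x^k\}$ is feasible and equals $x^*$, and then the penalty term tends to zero. For large $k$ the point $x^k$ is in the relative interior of the ball. With $\nu^k=k(g(x^k)_+,h(x^k))$ we obtain
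\[R(x^k,\nu^k)=\|x^k\circ(x^*-x^k)\|_1+k\left(\|g(x^k)_+\|^2+\|h(x^k)\|^2\right)\to0 .\]
Since $\|x^k\|_0\le\kappa$, the proof is complete. \qed

\medskip
CC-PAM-stationarity restricts only the multipliers of largest order. One degenerate constraint can therefore switch off the restriction on all the others.

\begin{exam}\label{ex:pam}\upshape
For an arbitrary $C^1$ function $f$, consider
\[\min_{x\in\cR^3}~f(x)\quad s.t.\quad x_1x_2=0,\quad x_3^2=0,\quad\|x\|_0\le1 .\]
The feasible set consists of the first two coordinate axes. Let $x^*=(a,0,0)^T$ and $b=\nabla f(x^*)$, and take
\[x^k=(a,k^{-1},k^{-3})^T,\quad \mu^k=(-b_1k,\,k^2)^T,\quad \gamma^k=(0,\,ab_1k-b_2,\,-b_3)^T .\]
Then $\nabla_xL(x^k,\mu^k)+\gamma^k=\nabla f(x^k)-b+(0,0,2/k)^T\to0$. Only $\mu_2^k$ has the order of $\pi_k$, and $\mu_2^k(x_3^k)^2>0$. By symmetry, \emph{every feasible point is CC-PAM-stationary for every objective}.

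On the other hand, $|x_1\partial_1f(x)|\le|x_1\partial_1L|+|\mu_1x_1x_2|\le R(x,\mu)$. So $x^*$ is CC-CAM-stationary only if $ab_1=0$, that is, only if it is CC-M-stationary.
\end{exam}

\section{Error Bounds without Constraint Qualifications}

Assumption \ref{ass} holds throughout this section. We first show that, along most of any controlled curve, the residual bounds the rate of change of the objective.

\begin{lemma}\label{lem:chain}
Let $J\subseteq\cR$ and let $x:J\to\cR^n$ be controlled. There is an admissible constant $K_1$ with the following property. For every $T>0$, outside a subset of $J$ of measure at most $K_1/T$, the curve is differentiable and
\[|\nabla f_v(x(t))^Tx'(t)|\le T\,R_v(x(t),\nu)\qquad\text{for all }v\in\cR^n,\ \nu\in\cR^q .\]
\end{lemma}
{\it Proof}~ By Lemma \ref{lem:qe}, we may apply Lemma \ref{lem:log} with an admissible $D$ to the $N$ functions $x_j(t)$ and $\varphi_i(t)=c_i(x(t))$. Outside a set of measure at most $500ND^3/T$, we have $|x_j'|\le T|x_j|$ and $|\varphi_i'|\le T|\varphi_i|$ for all $j$ and $i$. The claim follows from
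\[\nabla f_v(x)^Tx'=\sum_{j=1}^n\partial_{x_j}L_v(x,\nu)\,x_j'-\sum_{i=1}^q\nu_i\varphi_i'\]
and the triangle inequality. \qed

\begin{theorem}\label{thm:value}
There is an admissible constant $K$ such that, for every $v\in\cR^n$, some set $V_v\subset\cR$ with at most $K$ elements satisfies
\begin{equation}\label{eb:value}
\dist(f_v(x),V_v)\le K\,R_v(x,\nu)\qquad\text{for all }(x,\nu)\in\cR^n\times\cR^q .
\end{equation}
\end{theorem}
{\it Proof}~ For $\epsilon>0$ let $J_\epsilon=\{f_v(x):R_v(x,\nu)\le\epsilon\text{ for some }\nu\}$. Lemma \ref{lem:qe}$(c)$ gives a controlled map $t\mapsto(x(t),\nu(t))$ on $J_\epsilon$ with
\[f_v(x(t))=t,\qquad R_v(x(t),\nu(t))\le\epsilon .\]
Apply Lemma \ref{lem:chain} with $T=1/(2\epsilon)$. At a point outside the exceptional set we would have $1=\nabla f_v(x(t))^Tx'(t)\le1/2$. So there is no such point, and
\begin{equation}\label{sard}
\mathrm{meas}(J_\epsilon)\le2K_1\epsilon .
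\end{equation}
Here $K_1$ does not depend on $\epsilon$ or $v$.

On the interval $Y=f_v(\cR^n)$ define the controlled function
\[\psi(t)=\inf\{R_v(x,\nu):f_v(x)=t,\ \nu\in\cR^q\}.\]
Let $V_v$ consist of the points of the closure of $Y$ that have no open neighborhood, contained in $Y$, on which $\psi$ is constant or strictly monotone. This set is finite and controlled, so its size is bounded by an admissible constant. The components of $Y\setminus V_v$ are open intervals whose finite endpoints lie in $V_v$. On each of them $\psi$ is monotone, because the sets where it is locally constant, locally strictly increasing and locally strictly decreasing are open and disjoint.

Take any $(x,\nu)$ with $t=f_v(x)\notin V_v$, and let $(a,b)$ be the component containing $t$. Suppose $\psi$ is nondecreasing there; the other case is symmetric. For every $\epsilon>R_v(x,\nu)$ we have $\psi<\epsilon$ on $(a,t]$, so $(a,t]\subseteq J_\epsilon$. By \eqref{sard}, $a$ is finite and $t-a\le2K_1\epsilon$. Since $a\in V_v$, letting $\epsilon\downarrow R_v(x,\nu)$ proves \eqref{eb:value}. \qed

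\medskip
To pass from values to points, we show that two points with small residuals and nearly equal values are close to each other, unless $v$ is exceptional.

\begin{lemma}\label{lem:iso}
There is an admissible constant $K_2$ with the following property. Fix $T>0$, an index $j$, and all coordinates of $v$ except $v_j$. Then, for $v_j$ outside a set of measure at most $K_2/T$, the inequality
\begin{equation}\label{two}
|x_j-\tilde x_j|\le T\left(|f_v(x)-f_v(\tilde x)|+R_v(x,\nu)+R_v(\tilde x,\tilde\nu)\right)
\end{equation}
holds for all $(x,\nu),(\tilde x,\tilde\nu)\in\cR^n\times\cR^q$.
\end{lemma}
{\it Proof}~ Write $t=v_j$ and $v=v(t)$. For $\eta>0$, let $B_\eta$ be the set of $t$ for which the left side of \eqref{two} exceeds the right side by at least $\eta$ for some $(x,\nu,\tilde x,\tilde\nu)$. This is a closed condition, so Lemma \ref{lem:qe}$(c)$ gives a controlled choice $(x(t),\nu(t),\tilde x(t),\tilde\nu(t))$ of such a tuple on $B_\eta$. The function
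\[\Delta(t)=f_{v(t)}(x(t))-f_{v(t)}(\tilde x(t))\]
is controlled as well. Wherever the two curves are differentiable,
\[\Delta'=x_j-\tilde x_j+\nabla f_v(x)^Tx'-\nabla f_v(\tilde x)^T\tilde x' .\]
Apply Lemma \ref{lem:log} to $\Delta$ and Lemma \ref{lem:chain} to both curves. Outside a set of measure at most $K_2/T$, with $K_2$ admissible, we obtain
\[|x_j-\tilde x_j|\le T|\Delta|+TR_v(x,\nu)+TR_v(\tilde x,\tilde\nu).\]
This contradicts the choice of the tuple. Hence $\mathrm{meas}(B_\eta)\le K_2/T$. The numbers $T$, $\eta$ and $v_i$, $i\neq j$, enter only as coefficients, so $K_2$ does not depend on them. As $\eta\downarrow0$, the sets $B_\eta$ increase to the set where \eqref{two} fails. \qed

\medskip
Let $T(v)\in[0,\infty]$ be the least $T$ for which \eqref{two} holds for all $j$ and all pairs, with $T(v)=\infty$ if there is none. The sets $\{v:T(v)>T\}$ are semialgebraic. If the $v_j$ are independent with densities at most $\beta$, then Lemma \ref{lem:iso}, Fubini's theorem and a union bound give
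\begin{equation}\label{tail}
\mathbb P\{T(v)>T\}\le nK_2\beta/T .
\end{equation}
We call $v$ \emph{generic} if $T(v)<\infty$. By \eqref{tail}, the other vectors form a semialgebraic set of measure zero, so they lie in an algebraic hypersurface. We can now prove the main result.

\begin{theorem}\label{thm:point}
Let $v_1,\dots,v_n$ be independent random variables with densities at most $\beta$, and let $0<\delta<1$. With probability at least $1-\delta$, there is a set $S_v\subset\cR^n$ with at most $K$ elements such that
\begin{equation}\label{eb:point}
\dist(x,S_v)\le\frac{K'\beta}{\delta}\,R_v(x,\nu)\qquad\text{for all }(x,\nu)\in\cR^n\times\cR^q ,
\end{equation}
where $K'=n(K+1)K_2$ is admissible. For every generic $v$, the same holds with the constant $(K+1)T(v)$ in place of $K'\beta/\delta$.
\end{theorem}
{\it Proof}~ By \eqref{tail} with $T=nK_2\beta/\delta$, it is enough to prove the last statement. Put $M=(K+1)T(v)$. By Theorem \ref{thm:value}, the sets
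\[X_a=\{(x,\nu):|f_v(x)-a|\le KR_v(x,\nu)\},\qquad a\in V_v,\]
cover $\cR^n\times\cR^q$. For two elements of the same $X_a$, inequality \eqref{two} gives
\[|x_j-\tilde x_j|\le M\left(R_v(x,\nu)+R_v(\tilde x,\tilde\nu)\right).\]
If $X_a\ne\emptyset$, we can therefore choose numbers $x_j^a$ with
\[\sup_{X_a}\left(x_j-MR_v(x,\nu)\right)\le x^a_j\le\inf_{X_a}\left(x_j+MR_v(x,\nu)\right),\qquad j=1,\dots,n .\]
Then $\|x-x^a\|_\infty\le MR_v(x,\nu)$ on $X_a$. Let $S_v$ consist of the points $x^a$. \qed

\medskip
The residual does not measure feasibility, so $S_v$ may contain infeasible points. Near a CC-CAM-stationary point, or in combination with a feasibility test, the bounds refer to true candidates. Let $\theta(x)$ be the sum of $\|g(x)_+\|$, $\|h(x)\|$ and the $(\kappa+1)$-th largest of the numbers $|x_j|$.

\begin{corollary}\label{cor:local}
The following statements hold for CCOP$(v)$.
\begin{enumerate}[$(a)$]
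\item The values of all CC-CAM-stationary points lie in $V_v$. Each such point $x^*$ has a neighborhood $U$ on which, for all $\nu$,
\[|f_v(x)-f_v(x^*)|\le K\,R_v(x,\nu).\]
\item Let $v$ be generic. Then distinct CC-CAM-stationary points have distinct values, and for all $x\in U$ and all $\nu$,
\[\|x-x^*\|_\infty\le(K+1)T(v)\,R_v(x,\nu).\]
\item Let $v$ be generic and $\Omega\subset\cR^n$ compact. There is $\eta>0$ such that, if $x\in\Omega$, $\lambda\ge0$, $\theta(x)\le\eta$ and $R_v(x,\nu)\le\eta$, then both inequalities hold for some CC-CAM-stationary point $x^*$.
\end{enumerate}
\end{corollary}
{\it Proof}~ Let $x^k\to x^*$ and $R_v(x^k,\nu^k)\to0$. By \eqref{eb:value}, $f_v(x^*)\in V_v$. For $x$ near $x^*$ this is the element of $V_v$ nearest to $f_v(x)$, which proves $(a)$. Next put $(\tilde x,\tilde\nu)=(x^k,\nu^k)$ in \eqref{two} and pass to the limit. For all $(x,\nu)$ we get
\[\|x-x^*\|_\infty\le T(v)\left(|f_v(x)-f_v(x^*)|+R_v(x,\nu)\right).\]
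With $(a)$, this gives the inequality in $(b)$. Applying it along the sequence of a second stationary point shows that equal values force equal points. If $(c)$ failed, violating pairs with $\eta\to0$ would have a subsequence whose $x$-parts converge to a CC-CAM-stationary point, contradicting $(a)$ or $(b)$. \qed

\begin{rem}\label{rem:nlp}\upshape
Theorems \ref{thm:value} and \ref{thm:point} do not involve $\kappa$. The proofs of $(a)$ and $(b)$ use only that $x^k\to x^*$ and $R_v(x^k,\nu^k)\to0$. Since $R\le\|x\|\,\|\nabla_xL\|+\|\nu\circ c\|_1$, they apply to the CAKKT points of any semialgebraic nonlinear program. For instance, on a central path with parameter $\tau$ we have $R_v=m\tau$. So a convergent central path has error $O(\tau)$ in value, and for generic $v$ also in $x$, without any CQ.
\end{rem}

The constants must grow exponentially with the dimension. The next example shows this, and also shows how much weaker the usual KKT residual can be.

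\begin{exam}\label{ex:chain}\upshape
Let $n=\kappa+1$, $f=0$, $v_1\ne0$ and $d\ge2$. With $u_j=x_j-1$, impose
\[h_j(x)=u_{j+1}-u_j^d=0\quad(j<\kappa),\qquad h_\kappa(x)=u_\kappa^d=0 .\]
The only feasible point is $x^*=(1,\dots,1,0)^T$, and it is not CC-M-stationary. Define $x(t)$ by $u_j=t^{d^{j-1}}$ for $j\le\kappa$ and $x_n=0$, where $0<t<1$. The gradients of the $h_j$ are independent at $x(t)$, so we can choose $\mu$ with $\partial_{x_j}L_v=0$ for $j\le\kappa$. Differentiating along the curve gives $\mu_\kappa d^\kappa t^{d^\kappa-1}=-v_1+o(1)$ as $t\downarrow0$. Hence
\[\|x(t)-x^*\|_\infty=t,\qquad R_v(x(t),\mu)=(|v_1|+o(1))\,t/d^\kappa .\]
As $f_v(x(t))-f_v(x^*)=(v_1+o(1))t$, we must have $K\ge d^\kappa$. With $\gamma=(0,\dots,0,-v_n)^T$, the usual residual $\|\nabla_xL_v+\gamma\|+\|h\|$ equals $t^{d^\kappa}$. It gives at best the H\"older exponent $d^{-\kappa}$, even for generic $v$.
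\end{exam}

\begin{rem}\upshape
The other features of Theorem \ref{thm:point} are also needed. Take $n=2$ and $\kappa=1$.
\begin{enumerate}[$(a)$]
\item For $f=0$ and $q=0$ we have $R_v=|v_1x_1|+|v_2x_2|$, so the constant in \eqref{eb:point} is at least $1/|v_1|$. If $v_1$ is uniform with density $\beta$ and mean zero, this is at least $2\beta/\delta$ with probability $\delta$. Thus the perturbation is necessary, and the factor $\beta/\delta$ is optimal.
\item Semialgebraicity cannot be replaced by definability in an arbitrary o-minimal structure. Let $h_1=\exp(-\exp(x_1)/x_2^2)$ and $h_2=\exp(-1/x_2^2)$, extended smoothly by zero to $x_2=0$. At $x=(a,t)^T$, $t\neq0$, choose $\mu$ with $\mu_1h_1=\exp(-a)t^2\partial_1f$ and $\mu_2h_2=-t^2\partial_1f$. Then $\nabla_xL=(0,\partial_2f)^T$ and $R=O(t)$. So every feasible point is CC-CAM-stationary for every $f$.
\end{enumerate}
\end{rem}

\section{The Number of Candidate Points}

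In this section $f$, $g$ and $h$ are polynomials of degree at most $d\ge1$. Nie and Ranestad \cite{NR} counted KKT points when the data are generic or the KKT system is zero-dimensional. Our count needs neither assumption and includes points without multipliers. We also replace $S_v$ by an explicitly defined set.

Extend \eqref{res} to complex arguments, so that
\[R_v(x,\nu)=\|s(x,\nu)\|_1,\qquad s(x,\nu)=\left(x\circ\nabla_xL_v(x,\nu),\ \nu\circ c(x)\right)\in\cC^N .\]
Let $W\subseteq\cC^n\times\cC^N$ be the closure of the image of $(x,\nu)\mapsto(x,s(x,\nu))$. It is an irreducible algebraic variety, since the Euclidean and Zariski closures of a constructible set agree. Put
\[Z_v=\{x\in\cC^n:(x,0)\in W\}.\]
This is the set of limits of complex points whose residuals tend to zero. It contains all CC-CAM-stationary points of CCOP$(v)$.

We can apply Sect.\ 4 to $W$ as follows. Write $x=a+\mathrm ib$, and consider two real problems on $\cR^{2n}$. Both have the constraint functions $\re c_i$ and $\im c_i$, and their objectives are
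\[\re f_v=\re f+v^Ta\qquad\text{and}\qquad\im f_v=\im f+v^Tb .\]
For suitable real multipliers, their Lagrangians are $\re L_v$ and $\im L_v$. By the Cauchy--Riemann equations and the Cauchy--Schwarz inequality, both real residuals are at most $\|s(x,\nu)\|_1$. In this section $K$ and $K_2$ denote the constants of these real problems, which are still admissible. By Theorem \ref{thm:value} and continuity, there are sets $V',V''$ of at most $K$ numbers with
\begin{equation}\label{cvalue}
\dist(\re f_v(x),V')\le K\|s\|_1,\quad\dist(\im f_v(x),V'')\le K\|s\|_1\quad\text{on }W .
\end{equation}

\begin{lemma}\label{lem:deg}
The set $Z_v$ has at most $\binom{n+q}{n}d^n$ irreducible components, and $f_v$ is constant on each of them.
\end{lemma}
{\it Proof}~ We use two facts from \cite{Heintz}. Taking the closure of a linear image does not increase the degree of an affine variety, and a linear section of a variety of degree $D$ has at most $D$ irreducible components.

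The monomials $x^\alpha$ and $\nu_ix^\alpha$ with $|\alpha|\le d$ parametrize an affine part of the Segre--Veronese variety of $\mathbb P^n\times\mathbb P^q$ of bidegree $(d,1)$. Its degree is $\binom{n+q}nd^n$. Each coordinate of $(x,s(x,\nu))$ is a linear combination of these monomials, so $\deg W\le\binom{n+q}nd^n$. Since $Z_v\times\{0\}$ is a linear section of $W$, the first claim follows. By \eqref{cvalue}, $f_v$ takes finitely many values on $Z_v$. Irreducible complex varieties are connected, which proves the second claim. \qed

\begin{theorem}\label{thm:poly}
The following statements hold.
\begin{enumerate}[$(a)$]
\item For every $v$, the sparse CC-CAM-stationary points of CCOP$(v)$ have at most
\begin{equation}\label{count}
\binom n\kappa\binom{\kappa+q}{\kappa}d^\kappa
\end{equation}
objective values. For generic $v$, the number of these points is at most \eqref{count}.
\item Let $v$ be random as in Theorem \ref{thm:point}. There is an admissible constant $K''$ such that, with probability at least $1-\delta$, the set $Z_v$ has at most $\binom{n+q}nd^n$ elements and
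\[\dist(x,Z_v)\le\frac{K''\beta}{\delta}\,R_v(x,\nu)\qquad\text{for all }(x,\nu)\in\cC^n\times\cC^q .\]
\end{enumerate}
\end{theorem}
{\it Proof}~ $(a)$ After passing to a subsequence, the points $x^k$ of Definition \ref{def:cam} lie in one coordinate subspace of dimension $\kappa$. On that subspace, \eqref{res} coincides with the residual of the restricted data. Apply Lemma \ref{lem:deg}, with $\kappa$ variables, to each of the $\binom n\kappa$ subspaces. The statement on points follows from Corollary \ref{cor:local}$(b)$.

$(b)$ Delete any $c_i$ that is identically zero; this does not change the residual. Then $(x,\nu)\mapsto(x,s(x,\nu))$ is injective where all $c_i(x)\ne0$, so $\dim W=N$. Put $T=2nK_2\beta/\delta$. Apply Lemma \ref{lem:iso} to the coordinates $a_j$ in the first real problem and to the coordinates $b_j$ in the second. With probability at least $1-\delta$, all $(x,s),(\tilde x,\tilde s)\in W$ satisfy
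\begin{equation}\label{ctwo}
\|x-\tilde x\|_\infty\le2T\left(|f_v(x)-f_v(\tilde x)|+\|s\|_1+\|\tilde s\|_1\right).
\end{equation}

Fix such a $v$. By \eqref{cvalue} and \eqref{ctwo}, $x$ is bounded on any part of $W$ where $s$ is bounded. So the projection $\Pi:W\to\cC^N$, $(x,s)\mapsto s$, is proper. Its fibres are compact affine varieties, hence finite. In particular $Z_v$ is finite, and Lemma \ref{lem:deg} bounds its size. A holomorphic map with finite fibres from a space of pure dimension $N$ to $\cC^N$ is open \cite[Chapter 5]{GR}, so $\Pi$ is open.

Given $(x,\nu)$, take $\epsilon>R_v(x,\nu)$ and put $B=\{s:\|s\|_1<\epsilon\}$. Let $C$ be the connected component of $\Pi^{-1}(B)$ that contains $(x,s(x,\nu))$. It is open and closed in $\Pi^{-1}(B)$. As $\Pi$ is open and proper, $\Pi(C)$ is open and closed in $B$, so $\Pi(C)=B$. Thus $C$ contains a point $(\tilde x,0)$, and $\tilde x\in Z_v$.

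By \eqref{cvalue}, the values of $\re f_v$ on $C$ form an interval covered by $K$ intervals of length $2K\epsilon$. The same holds for $\im f_v$. Hence $|f_v(x)-f_v(\tilde x)|\le4K^2\epsilon$, and \eqref{ctwo} gives $\dist(x,Z_v)\le2T(4K^2+1)\epsilon$. Now let $\epsilon\downarrow R_v(x,\nu)$. \qed

\begin{exam}\upshape
For $q=\kappa$, the bound \eqref{count} is sharp up to the factor $\binom{2\kappa}\kappa\le4^\kappa$, for all $n$ and $d$. Let $A\in\cR^{\kappa\times n}$ have algebraically independent entries, and let $h_i(x)=\prod_{l=1}^d((Ax)_i-l)$ for $i\le\kappa$. By Cramer's rule, each support of size $\kappa$ carries exactly $d^\kappa$ feasible points, and smaller supports carry none. These $\binom n\kappa d^\kappa$ points are isolated, so they are local minimizers. By Proposition \ref{prop:nec} they are sparse CC-CAM-stationary.
\end{exam}

\section{A Stopping Criterion for the Safeguarded Augmented Lagrangian Method}

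Put $z=(x,y)$, and write the constraints of \eqref{relax} as $G(z)\le0$, $H(z)=0$, where
\[G(z)=(g(x),\,n-\kappa-e^Ty,\,y-e),\qquad H(z)=(h(x),\,x\circ y).\]
We consider the method of \cite{ABMS}, as applied to the relaxation in \cite{KRS1,KRS2,PXX}, with the objective $f_v$. The choice $v=0$ is allowed.

\begin{alg}\label{alg}\upshape
Safeguarded Augmented Lagrangian Method\\
{\bfseries Step 1} Choose $\rho_0>0$, $\tau>1$, $\sigma>1$ and $\epsilon_k\downarrow0$. Choose $\bar u^0\ge0$ and $\bar w^0$ in fixed bounded boxes, and set $k=1$.\\
{\bfseries Step 2} Find $z^k=(x^k,y^k)$ with $\|\nabla\cL_k(z^k)\|\le\epsilon_k$, where
\[\cL_k(z)=f_v(x)+\frac{\rho_{k-1}}2\left[\Big\|\Big(G(z)+\frac{\bar u^{k-1}}{\rho_{k-1}}\Big)_+\Big\|^2+\Big\|H(z)+\frac{\bar w^{k-1}}{\rho_{k-1}}\Big\|^2\right].\]
{\bfseries Step 3} Set $u^k=(\bar u^{k-1}+\rho_{k-1}G(z^k))_+$ and $w^k=\bar w^{k-1}+\rho_{k-1}H(z^k)$.\\
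{\bfseries Step 4} Let $\chi_k$ be a fixed norm of $(\min\{-G(z^k),\bar u^{k-1}/\rho_{k-1}\},H(z^k))$. Set $\rho_k=\rho_{k-1}$ if $k=1$ or $\tau\chi_k\le\chi_{k-1}$, and $\rho_k=\sigma\rho_{k-1}$ otherwise.\\
{\bfseries Step 5} Choose $\bar u^k\ge0$ and $\bar w^k$ in the boxes, increase $k$ by one, and go to Step 2.
\end{alg}

Let $\nu^k$ consist of the entries of $(u^k,w^k)$ that belong to $g$ and $h$, and let $\gamma^k$ consist of those that belong to $x\circ y$. The number $r_k=R_v(x^k,\nu^k)$ is available at each iteration without further evaluations.

\begin{theorem}\label{thm:alm}
Let Assumption \ref{ass} hold. Suppose that a subsequence of $\{z^k\}$ converges to a feasible point $z^*=(x^*,y^*)$ of \eqref{relax}. Then the following statements hold for all large $k$ in this subsequence.
\begin{enumerate}[$(a)$]
\item The point $x^*$ is CC-CAM-stationary for CCOP$(v)$, and for some $C>0$ independent of $k$,
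\[K^{-1}|f_v(x^k)-f_v(x^*)|\le r_k\le C\left(\epsilon_k+\|z^k-z^*\|\right).\]
\item If $v$ is generic, then $\|x^k-x^*\|_\infty\le(K+1)T(v)\,r_k$, and
\[I_\pm(x^*)=\{j:|x_j^k|>\sqrt{r_k}\},\qquad I_g(x^*)=\{i:|g_i(x^k)|\le\sqrt{r_k}\}.\]
\item If $\nabla g$ and $\nabla h$ are locally Lipschitz, then $x^*$ is sparse CC-CAM-stationary.
\end{enumerate}
\end{theorem}
{\it Proof}~ We work along the subsequence, and $C$ denotes constants independent of $k$. Put $d_k=\|z^k-z^*\|$ and $P=\frac12(\|G_+\|^2+\|H\|^2)$.

$(a)$ The function $P$ is $C^1$ and semialgebraic. Apply Corollary \ref{cor:local}$(a)$ to the objective $\zeta\mapsto P(z^*+\zeta)$, without constraint functions, at $\zeta=0$. This gives the Bochnak--\L ojasiewicz inequality \cite{BL}
\[P(z)\le C\|z-z^*\|\,\|\nabla P(z)\|\qquad\text{near }z^* .\]
By Step 3,
\begin{equation}\label{mult}
0\le u^k-\rho_{k-1}G(z^k)_+\le\bar u^{k-1},\qquad w^k-\rho_{k-1}H(z^k)=\bar w^{k-1}.
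\end{equation}
Since $\nabla\cL_k(z^k)=\nabla_zf_v(x^k)+\nabla G(z^k)u^k+\nabla H(z^k)w^k$ is bounded, \eqref{mult} shows that $\rho_{k-1}\nabla P(z^k)$ is bounded. Hence
\begin{equation}\label{pen}
\rho_{k-1}P(z^k)\le Cd_k .
\end{equation}

Suppose $G_i(z^*)<0$. Then $\bar u_i^{k-1}/\rho_{k-1}\to0$. This is clear if $\rho_k\to\infty$, and otherwise it follows because Step 4 forces $\chi_k\to0$. Thus $u_i^k=0$ for large $k$. All other constraint functions vanish at $z^*$, so their values at $z^k$ are $O(d_k)$. By \eqref{mult} and \eqref{pen},
\[\|u^k\circ G(z^k)\|_1+\|w^k\circ H(z^k)\|_1\le2\rho_{k-1}P(z^k)+Cd_k=O(d_k) .\]
The $x$-part of Step 2 reads $\|\nabla_xL_v(x^k,\nu^k)+\gamma^k\circ y^k\|\le\epsilon_k$. Therefore
\[r_k\le\|x^k\|\epsilon_k+\|\gamma^k\circ x^k\circ y^k\|_1+\|\nu^k\circ c(x^k)\|_1\le C(\epsilon_k+d_k).\]
So $r_k\to0$ and $x^*$ is CC-CAM-stationary. The lower bound is Corollary \ref{cor:local}$(a)$.

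$(b)$ The estimate is Corollary \ref{cor:local}$(b)$. The rest is the identification argument of \cite{FFK}. A function $x_j$ or $g_i$ that vanishes at $x^*$ is $O(r_k)$ at $x^k$, so its modulus is eventually at most $\sqrt{r_k}$. The others stay away from zero, while $\sqrt{r_k}\to0$.

$(c)$ Since $y^*\le e$ and $e^Ty^*\ge n-\kappa$, at least $n-\kappa$ entries of $y^*$ are nonzero. Let $\hat x^k$ arise from $x^k$ by setting the corresponding entries to zero. Then $\|\hat x^k\|_0\le\kappa$, and $|x_j^ky_j^k|\le\sqrt{2P(z^k)}$ gives $\|\hat x^k-x^k\|\le C\sqrt{P(z^k)}$. In particular $\hat x^k\to x^*$. By \eqref{mult}, $\|\nu^k\|\le C(1+\rho_{k-1}\sqrt{P(z^k)})$. So $\|\nu^k\|\,\|\hat x^k-x^k\|\to0$ by \eqref{pen}. The maps $c_i$ and $x\circ\nabla c_i(x)$ are locally Lipschitz, and $x\circ\nabla f_v(x)$ is continuous. Hence
\[R_v(\hat x^k,\nu^k)\le r_k+C\|\nu^k\|\,\|\hat x^k-x^k\|+o(1)\to0 ,\]
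which proves $(c)$. \qed

\medskip
The convergence $r_k\to0$ could also be deduced from \cite{AMS}. The new content is that $r_k$ bounds the true error linearly, even when the multipliers diverge and $x^*$ is not CC-M-stationary. Together with Corollary \ref{cor:local}$(c)$, this justifies stopping when $\theta(x^k)$ and $r_k$ are small. For polynomial data and generic $v$, Theorem \ref{thm:poly} shows in addition that all runs of Algorithm \ref{alg} together, over all starting points and parameters, produce at most \eqref{count} different points $x^*$.

\section{Final Remarks}

For semialgebraic problems, the complementarity residual measures the error without any constraint qualification. It does so for the objective value in every case, and for the point itself after a generic linear perturbation of the objective. Consequently, CC-CAM-stationarity leaves finitely many values and generically finitely many points, which CC-AM- and CC-PAM-stationarity do not.

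The results have limits. The constants $K$ and $K'$ are exponentially large in the worst case, as Example \ref{ex:chain} requires, although their logarithms are polynomial in $N$ and $\log\omega$. We have not determined their exact growth. The threshold $\eta$ in Corollary \ref{cor:local}$(c)$ depends on the coefficients. Finally, as in \cite{KRS2,PXX}, feasibility of the limit of Algorithm \ref{alg} is assumed, and a stationary limit need not be a local minimizer.

\begin{thebibliography}{99}

\bibitem{ABMS} Andreani, R., Birgin, E.G., Mart\'inez, J.M., Schuverdt, M.L.: On augmented Lagrangian methods with general lower-level constraints. SIAM J. Optim. 18, 1286--1309 (2007)

\bibitem{AMS} Andreani, R., Mart\'inez, J.M., Svaiter, B.F.: A new sequential optimality condition for constrained optimization and algorithmic consequences. SIAM J. Optim. 20, 3533--3554 (2010)

\bibitem{BMN} Basu, S., Mohammad-Nezhad, A.: On the convergence of critical points on real algebraic sets and applications to optimization. arXiv:2506.20565 (2025)

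\bibitem{BPR} Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)

\bibitem{BV} Beier, R., V\"ocking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. 35, 855--881 (2006)

\bibitem{BM} Birgin, E.G., Mart\'inez, J.M.: Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity. arXiv:2611.08404 (2026)

\bibitem{BCR} Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)

\bibitem{BL} Bochnak, J., \L ojasiewicz, S.: A converse of the Kuiper--Kuo theorem. In: Lecture Notes in Mathematics, vol. 192, pp. 254--261. Springer, Berlin (1971)

\bibitem{BHP} Bolte, J., Hochart, A., Pauwels, E.: Qualification conditions in semialgebraic programming. SIAM J. Optim. 28, 1867--1891 (2018)

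\bibitem{BKS} Burdakov, O.P., Kanzow, C., Schwartz, A.: Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method. SIAM J. Optim. 26, 397--425 (2016)

\bibitem{Conway} Conway, J.B.: Functions of One Complex Variable, 2nd edn. Springer, New York (1978)

\bibitem{DIL} Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. 26, 513--534 (2016)

\bibitem{FFK} Facchinei, F., Fischer, A., Kanzow, C.: On the accurate identification of active constraints. SIAM J. Optim. 9, 14--32 (1998)

\bibitem{GR} Grauert, H., Remmert, R.: Coherent Analytic Sheaves. Springer, Berlin (1984)

\bibitem{HG} Hager, W.W., Gowda, M.S.: Stability in the presence of degeneracy and error estimation. Math. Program. 85, 181--192 (1999)

\bibitem{Heintz} Heintz, J.: Definability and fast quantifier elimination in algebraically closed fields. Theoret. Comput. Sci. 24, 239--277 (1983)

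\bibitem{IS} Izmailov, A.F., Solodov, M.V.: Newton-Type Methods for Optimization and Variational Problems. Springer, Cham (2014)

\bibitem{KK} Kanzow, C., Kr\"uger, J.: Convergence of the safeguarded augmented Lagrangian method under the Polyak--\L ojasiewicz constraint qualification for constrained composite optimization. arXiv:2606.25567 (2026)

\bibitem{KRS1} Kanzow, C., Raharja, A.B., Schwartz, A.: An augmented Lagrangian method for cardinality-constrained optimization problems. J. Optim. Theory Appl. 189, 793--813 (2021)

\bibitem{KRS2} Kanzow, C., Raharja, A.B., Schwartz, A.: Sequential optimality conditions for cardinality-constrained optimization problems with applications. Comput. Optim. Appl. 80, 185--211 (2021)

\bibitem{KaKa} Kashiwara, M., Kawai, T.: On holonomic systems for $\prod_{l=1}^N(f_l+\sqrt{-1}\,0)^{\lambda_l}$. Publ. Res. Inst. Math. Sci. 15, 551--575 (1979)

\bibitem{KruRS} Krulikovski, E.H.M., Ribeiro, A.A., Sachine, M.: A sequential optimality condition for mathematical programs with cardinality constraints. arXiv:2008.03158 (2020)

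\bibitem{KOS} Kurdyka, K., Orro, P., Simon, S.: Semialgebraic Sard theorem for generalized critical values. J. Differential Geom. 56, 67--92 (2000)

\bibitem{MRSS} Medeiros, J.C.A., Ribeiro, A.A., Sachine, M., Secchin, L.D.: A practical second-order optimality condition for cardinality-constrained problems with application to an augmented Lagrangian method. Optimization Online (2022, updated 2025)

\bibitem{MVV} Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica 7, 105--113 (1987)

\bibitem{NR} Nie, J., Ranestad, K.: Algebraic degree of polynomial optimization. SIAM J. Optim. 20, 485--502 (2009)

\bibitem{PXX} Pang, L., Xue, M., Xu, N.: A new sequential optimality condition of cardinality-constrained optimization problems and application. arXiv:2110.01220 (2021)

\bibitem{Par} Parusi\'nski, A.: Lipschitz stratification of subanalytic sets. Ann. Sci. \'Ecole Norm. Sup. 27, 661--696 (1994)

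\bibitem{Yomdin} Yomdin, Y.: The geometry of critical and near-critical values of differentiable mappings. Math. Ann. 264, 495--515 (1983)

\end{thebibliography}

\end{document}
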